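# Harmonic mean p-values under positive regression dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the merging of $n$ uniform p-values under positive regression dependence (PRDS), the standard assumption behind the Simes and Benjamini–Hochberg methods. We show that the harmonic mean governs this problem from both sides. First, every monotone test that is valid under PRDS can reject only when a fixed weighted harmonic mean of the p-values is at most the significance level. Hence every such test remains valid under arbitrary dependence up to a factor $(1+o(1))\log n$, and this factor is asymptotically optimal. Second, the smallest multiplier that makes the symmetric harmonic mean valid under PRDS is $\log n-\log\log\log n-\gamma+o(1)$ as $n\to\infty$, where $\gamma$ is Euler's constant. It exceeds the smallest multiplier under independence by an amount that tends to zero, and the same expansion is an upper bound uniformly over all weights. Under PRDS, the Cauchy combination needs exactly the same multiplier as the harmonic mean, for every $n$.

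## 1 Preamble: Merging p-values and aggregating risks under positive dependence

If $U_1,\dots,U_n$ are standard uniform, then $1/U_1,\dots,1/U_n$ are Pareto losses with infinite mean. A valid threshold for the harmonic mean of the p-values is therefore the same thing as an upper bound on a quantile of the average loss. Three levels of information about the dependence are relevant to both readings.

(a) *The copula is known.* The quantile can be computed or approximated, for instance by stable limit theory in the independent case (Embrechts et al., 1997).

(b) *Nothing is known.* Sharp bounds follow from the results of Embrechts and Puccetti (2006) and Wang et al. (2013). Vovk and Wang (2020) turned them into corrections for p-values.

(c) *The dependence is known to be positive.* Multiple testing is very often carried out in this setting, with positivity understood as regression dependence (Benjamini and Yekutieli, 2001). Its theory has been developed mainly for order statistics rather than for sums.

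This paper concerns (c). We determine how far it can be from (b) for general monotone tests, and how close it is to independence for the harmonic mean.

## 2 Introduction

The harmonic mean p-value (Wilson, 2019) and the Cauchy combination (Liu and Xie, 2020) are widely used for p-values whose dependence is unknown. Chen, Wang, Wang and Zhu (2024) showed that the uncorrected harmonic mean is anti-conservative at every level under several dependence structures. They found that the required multiplier diverges with $n$ under independence, but stays bounded at the usual levels under Clayton copulas with parameter at least 1. They suggested that the method may behave well under some forms of positive dependence. We ask what can be guaranteed when positive dependence is the only assumption.

Throughout, $n\ge2$, $[n]=\{1,\dots,n\}$, and $\Delta_n$ is the unit simplex. The words increasing and decreasing are meant coordinatewise and in the non-strict sense. All sets and functions are Borel, and p-values take values in $(0,1]$. For $\mathbf w\in\Delta_n$, the harmonic mean, the Cauchy combination and the Simes function are
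$$
M^{\mathbf w}(\mathbf u)=\Big(\sum_{i=1}^n\frac{w_i}{u_i}\Big)^{-1},\qquad
C^{\mathbf w}(\mathbf u)=\frac1\pi\operatorname{arccot}\Big(\sum_{i=1}^n w_i\cot(\pi u_i)\Big),\qquad
S(\mathbf u)=\min_{k\in[n]}\frac{nu_{(k)}}{k}.
$$
Here $u_{(1)}\le\dots\le u_{(n)}$, arccot takes values in $(0,\pi)$, and $C^{\mathbf w}$ is defined on $(0,1)^n$. We drop the superscript when the weights are equal, and we write $H_n=\sum_{k=1}^n1/k$.

A random vector $\mathbf U$ is *PRDS on* $N\subseteq[n]$ if, for each $i\in N$, the conditional law of $\mathbf U_{-i}=(U_j)_{j\ne i}$ given $U_i=u$ can be chosen stochastically increasing in $u$. Let $\mathcal P_n$ be the class of vectors with standard uniform components that are PRDS on $[n]$. It contains independent p-values, identical p-values, and one-sided p-values from Gaussian statistics with nonnegative correlations. For a merging function $F$, put
$$
\kappa(F)=\sup_{\mathbf U\in\mathcal P_n}\ \sup_{p>0}\ \frac{\mathbb P(F(\mathbf U)\le p)}{p}.
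$$
This is the smallest multiplier that makes $F$ a valid p-value on $\mathcal P_n$. Write $\kappa_n^+=\kappa(M)$, and let $\kappa_n^\perp$ be the corresponding multiplier for independent p-values only.

We have two main results.

**A necessary condition for validity.** Every monotone test of level $\alpha$ on $\mathcal P_n$ has its rejection region inside $\{M^{\mathbf w}\le\alpha\}$ for some $\mathbf w\in\Delta_n$ (Theorem 1). It follows that the test has size at most $(1+o(1))\alpha\log n$ under arbitrary dependence (Corollary 1). Thus the logarithmic correction that Hommel (1983) found for the Simes test applies, to first order, to every monotone test that is valid under PRDS. The same holds for monotone procedures that control the familywise error rate.

**A sufficient condition, with the sharp multiplier.** Let
$$
L_n=\log n-\log\log\log n-\gamma .
$$
Theorem 3 states that, as $n\to\infty$,
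$$
\kappa_n^\perp=L_n+o(1),\qquad \kappa_n^+=L_n+o(1),\qquad \sup_{\mathbf w\in\Delta_n}\kappa(M^{\mathbf w})=L_n+o(1). \tag{1}
$$
So, for the multiplier, independence is least favourable in $\mathcal P_n$ up to an additive error that vanishes. The error is positive for all large $n$ (Proposition 3), so (1) cannot come from an exact comparison with independence. We derive it from a finite-sample refinement of Markov's inequality under PRDS (Theorem 2).

These results separate the two adjustments discussed by Chen et al. (2024). A *multiplier* calibrated under independence remains valid on $\mathcal P_n$ after adding $o(1)$. A *threshold* calibrated under independence at one fixed level has a worst-case type-I error on $\mathcal P_n$ that tends to one, and so does the uncorrected Cauchy combination (Corollary 2).

**Earlier work.** The Simes function is valid on $\mathcal P_n$ (Simes, 1986; Sarkar, 1998; Benjamini and Yekutieli, 2001), and $M\le S\le H_nM$ (Chen et al., 2023). Hence $\kappa_n^+\le H_n=\log n+\gamma+o(1)$, which is the best earlier bound known to us. Under arbitrary dependence, the formula of Vovk and Wang (2020) gives the multiplier $\log n+\log\log n+1+o(1)$. Under independence, Chen et al. (2024) gave the order $\log n$. Gaussian models were examined by Goeman et al. (2019) and Ota (2026), and Tavyrikov et al. (2026) treat a different nonparametric class that arises in sequential testing.

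For a fixed regularly varying copula, Gui et al. (2025) proved that the harmonic mean is valid in the limit as the level tends to zero. In the same limit, Chakraborty et al. (2025) singled out weighted harmonic means by their calibration property. Theorem 1 gives these means an extremal role at every fixed level.

We do not determine $\kappa_n^+$ exactly for finite $n$, and we give no rate for the errors in (1). The conjecture of Chen et al. (2024) on sub-uniformity under Gaussian copulas is not treated here.

Section 3 collects some first observations. Section 4 proves the necessary condition, Section 5 the refined Markov inequality, and Section 6 the expansion (1). Section 7 concludes.

## 3 Some observations and general results on merging under PRDS

Any model in $\mathcal P_n$ can be moved to an arbitrarily small significance level. For $\mathbf U\in\mathcal P_n$ and $\beta\in(0,1)$, define, using independent randomization,
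$$
\mathbf U^\beta=\begin{cases}\beta\mathbf U&\text{with probability }\beta,\\ (Z,\dots,Z)&\text{with probability }1-\beta,\end{cases}\tag{2}
$$
where $Z$ is uniform on $(\beta,1)$. Put $\mathbf U^1=\mathbf U$. For independent $\mathbf U$, this model appears in Samuel-Cahn (1996) and in Example 1 of Chen et al. (2024).

The components of $\mathbf U^\beta$ are standard uniform. Given $U_i^\beta=u<\beta$, the other components lie below $\beta$ and increase stochastically in $u$. Given $U_i^\beta=u>\beta$, they equal $u$. Hence $\mathbf U^\beta\in\mathcal P_n$.

As a first consequence, the Cauchy combination needs no separate treatment.

**Proposition 1.** *For all $n\ge2$ and $\mathbf w\in\Delta_n$, we have $\kappa(C^{\mathbf w})=\kappa(M^{\mathbf w})$.*

*Proof.* Let $a(x)=\operatorname{arccot}x$. Since $a\cot a<1$ for $a\in(0,\pi)$,
$$
\Big(\frac1{a}\Big)''(x)=\frac{2(1-xa(x))}{(1+x^2)^2a(x)^3}>0 .
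$$
Jensen's inequality gives $1/C^{\mathbf w}\le1/M^{\mathbf w}$, and so $\kappa(C^{\mathbf w})\le\kappa(M^{\mathbf w})$.

Conversely, $C^{\mathbf w}(\beta\mathbf u)/\beta\to M^{\mathbf w}(\mathbf u)$ as $\beta\downarrow0$. For $\mathbf U\in\mathcal P_n$ and $p'>p>0$, Fatou's lemma gives
$$
\kappa(C^{\mathbf w})\ge\liminf_{\beta\downarrow0}\frac{\mathbb P(C^{\mathbf w}(\mathbf U^\beta)\le\beta p')}{\beta p'}\ge\frac{\mathbb P(M^{\mathbf w}(\mathbf U)\le p)}{p'} .
$$
Let $p'\downarrow p$ and take the supremum. ∎

The next observation explains why the multiplier has to depend on $n$. Call a function $F$ on $\bigcup_n(0,1]^n$ *replication invariant* if $F(\mathbf u,\dots,\mathbf u)=F(\mathbf u)$ for any number of copies of $\mathbf u$. The Simes function has this property, and so does every constant multiple of a symmetric generalized mean.

**Proposition 2.** *Let $F\ge0$ be symmetric, increasing, replication invariant, and valid on $\mathcal P_n$ for every $n$. Then $F\ge S$.*

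*Proof.* Suppose that $F(\mathbf u)<\alpha<\beta<S(\mathbf u)$ for some $\mathbf u\in(0,1]^n$. Then $u_{(k)}>k\beta/n$ for all $k\in[n]$. Let $\mathbf U$ consist of $mn$ independent standard uniform variables. As $m\to\infty$, the $(mk)$-th order statistic of $\beta\mathbf U$ converges in probability to $k\beta/n$.

Hence, with probability tending to one, the sorted vector $\beta\mathbf U$ lies below the sorted $m$-fold replication of $\mathbf u$. On this event $F(\beta\mathbf U)\le F(\mathbf u)<\alpha$. Thus $\liminf_m\mathbb P(F(\mathbf U^\beta)\le\alpha)\ge\beta>\alpha$, a contradiction. ∎

## 4 Harmonic means bound all valid monotone tests

To cover multiple testing, we allow some null hypotheses to be false. For a nonempty $N\subseteq[n]$, let $\mathcal P_{n,N}$ be the class of vectors in $(0,1]^n$ that are PRDS on $N$ and whose components in $N$ are standard uniform. Let $\Delta_N$ be the set of weights in $\Delta_n$ that vanish outside $N$.

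**Theorem 1.** *Let $\alpha>0$, and let $f:(0,1]^n\to[0,\infty)$ be decreasing with $\mathbb E[f(\mathbf U)]\le\alpha$ for all $\mathbf U\in\mathcal P_{n,N}$. Then there exists $\mathbf w\in\Delta_N$ such that*
$$
f(\mathbf u)\le\frac{\alpha}{M^{\mathbf w}(\mathbf u)}\qquad\text{for all }\mathbf u\in(0,1]^n. \tag{3}
$$
*In particular, a decreasing set that has probability at most $\alpha$ throughout $\mathcal P_{n,N}$ is contained in $\{M^{\mathbf w}\le\alpha\}$ for some $\mathbf w\in\Delta_N$.*

*Proof.* Take points $\mathbf a^1,\dots,\mathbf a^m\in(0,1]^n$ and numbers $q_1,\dots,q_m\ge0$ with
$$
\sum_{k=1}^m\frac{q_k}{a_i^k}<1\qquad\text{for all }i\in N. \tag{4}
$$
Then $q_0=1-\sum_{k=1}^mq_k$ is positive. For $i\in N$, define
$$
\rho_i(u)=\sum_{k=1}^m\frac{q_k}{a_i^k}\mathbb 1_{\{u\le a_i^k\}},\qquad u\in(0,1].
$$
This function is decreasing, is smaller than 1, and has integral $1-q_0$.

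We define product measures $Q_0,\dots,Q_m$. Under $Q_k$ with $k\ge1$, coordinate $i\in N$ is uniform on $(0,a_i^k]$, and coordinate $j\notin N$ equals $a_j^k$. Under $Q_0$, coordinate $i\in N$ has density $(1-\rho_i)/q_0$, and the other coordinates equal 1. A law with an increasing density on $(0,1]$ stochastically dominates the standard uniform law. Hence each marginal of $Q_0$ dominates the corresponding marginal of every $Q_k$.

Let $\mathbf U$ have law $\sum_{k=0}^mq_kQ_k$. For $i\in N$, the variable $U_i$ is standard uniform, and the conditional law of $\mathbf U_{-i}$ given $U_i=u$ is
$$
Q_0^{-i}-\sum_{k=1}^m\frac{q_k}{a_i^k}\mathbb 1_{\{u\le a_i^k\}}\big(Q_0^{-i}-Q_k^{-i}\big),
$$
where $Q_k^{-i}$ omits coordinate $i$. Each $Q_0^{-i}-Q_k^{-i}$ gives a nonnegative integral to every bounded increasing function. So the conditional law increases in $u$, and $\mathbf U\in\mathcal P_{n,N}$. Since $f$ is nonnegative and decreasing,
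$$
\sum_{k=1}^mq_kf(\mathbf a^k)\le\mathbb E[f(\mathbf U)]\le\alpha .
$$

By continuity, $\sum_kq_kf(\mathbf a^k)\le\alpha$ also holds when the inequalities in (4) are not strict. Linear programming duality now yields $y_i\ge0$, $i\in N$, such that
$$
\sum_{i\in N}y_i\le\alpha\qquad\text{and}\qquad\sum_{i\in N}\frac{y_i}{a_i^k}\ge f(\mathbf a^k)\quad\text{for all }k\in[m].
$$
Increasing one $y_i$ if necessary, we obtain $\mathbf w\in\Delta_N$ for which (3) holds at $\mathbf a^1,\dots,\mathbf a^m$.

For each $\mathbf u$, the weights that satisfy (3) at $\mathbf u$ form a closed subset of the compact set $\Delta_N$. We have shown that any finitely many of these subsets intersect. Hence all of them do. ∎

If $N=[n]$ and $f$ is symmetric, averaging (3) over permutations shows that the weights can be taken equal.

For $n\ge2$, let $A_n$ be the unique solution greater than 1 of $A=1+\log(nA)$. Then $A_n=\log n+\log\log n+1+o(1)$.

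**Corollary 1.** *Let $D\subseteq(0,1]^n$ be a decreasing set that has probability at most $\alpha$ throughout $\mathcal P_{n,N}$. Let $\mathbf P$ be any random vector in $(0,1]^n$ with $\mathbb P(P_i\le u)\le u$ for all $i\in N$ and $u>0$. Then*
$$
\mathbb P(\mathbf P\in D)\le A_n\alpha .
$$
*The statement fails if $A_n$ is replaced by a number smaller than $H_n$.*

*Proof.* We combine Theorem 1 with a dual bound of the type used by Embrechts and Puccetti (2006). Take $\mathbf w$ from Theorem 1, discard the zero weights, and put $X_i=\alpha w_i/P_i$. If $\mathbf P\in D$, then $\sum_iX_i\ge1$, and hence
$$
\sum_i\Big(\min\{X_i,1\}-\frac{w_i}{A_n}\Big)_+\ge1-\frac1{A_n}.
$$
Since $\mathbb P(X_i>x)\le\alpha w_i/x$, the left-hand side has expectation at most
$$
\alpha\sum_iw_i\log\frac{A_n}{w_i}\le\alpha\log(nA_n)=\alpha(A_n-1).
$$
Markov's inequality gives the bound. For the last statement take $N=[n]$ and $D=\{S\le\alpha\}$. Under arbitrary dependence, the largest probability of this set is $\min\{1,H_n\alpha\}$ (Hommel, 1983). ∎

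**Remark 1.** Call a multiple testing procedure monotone if decreasing the p-values never removes a rejection. For such a procedure, the event that at least $k$ hypotheses in $N$ are rejected is decreasing. Hence every monotone procedure that controls the $k$-familywise error rate at level $\alpha$ under PRDS controls it at level $A_n\alpha$ under arbitrary dependence. The false discovery proportion is not monotone in the p-values, so the false discovery rate is not covered.

## 5 A refinement of Markov's inequality under PRDS

Under arbitrary dependence, valid tests are built by transforming the p-values, adding them, and applying Markov's inequality (Vovk et al., 2022). We show that under PRDS the resulting threshold can be lowered, by an amount that depends on a second sum over the smallest p-values.

Let $b,g:(0,\infty)\to[0,\infty)$ be bounded decreasing functions with bounded support, and let $K>0$. Assume that
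$$
\int_0^\infty b(v)\,\mathrm dv=1,\qquad m:=\int_K^\infty b(v)\,\mathrm dv>0,\qquad g=0\text{ on }[K,\infty),\qquad \int_0^Kg(v)\,\mathrm dv>0. \tag{5}
$$
Define
$$
c=\frac1m\int_0^Kg(v)\,\mathrm dv,\qquad
\psi(\lambda)=\frac1m\int_0^K\big(1-e^{-\lambda g(v)}\big)\,\mathrm dv,\qquad
\Phi(y)=\int_0^\infty e^{\psi(\lambda)-\lambda y}\,\mathrm d\lambda .
$$
Since $0\le\psi\le K/m$, the function $\Phi$ is finite and decreasing on $(0,\infty)$, and $\Phi(0)=\infty$. We use the convention $0\cdot\infty=0$.

**Theorem 2.** *Assume (5). Let $\mathbf U\in\mathcal P_n$, $\mathbf w\in\Delta_n$ and $\alpha>0$. For the indices with $w_i>0$, put*
$$
V_i=\frac{U_i}{\alpha w_i},\qquad B=\sum_ib(V_i),\qquad W=\sum_ig(V_i).
$$
*Then*
$$
\mathbb P\big(c\,(1-B)_+\,\Phi(W)\le1\big)\le\alpha. \tag{6}
$$

The event in (6) contains $\{B\ge1\}$, which is the event covered by Markov's inequality. The proof borrows two ideas from Stein's method: monotone conditioning as in Barbour, Holst and Janson (1992), and the compound Poisson operator of Barbour, Chen and Loh (1992).

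*Proof.* **Step 1: Reduction to small levels.** Replace $(\mathbf U,\alpha)$ by $(\mathbf U^\beta,\beta\alpha)$. On the first branch of (2), which has probability $\beta$, the variables $V_i$ are unchanged. So (6) for the new pair implies (6) for the original pair.

We may therefore assume that the support of $b$ lies in $(0,1/(\alpha w_i))$ for every $i$. On this interval $V_i$ has constant density $\alpha w_i$. In particular, $\mathbb E[B]=\alpha$.

**Step 2: An inequality from PRDS.** For $x,y\ge0$, let
$$
\varphi(x,y)=\min\Big\{\frac1c,\ (1-x)_+\Phi(y)\Big\},\qquad
J(x,y)=\frac1m\int_0^Kg(v)\,\varphi(x,y+g(v))\,\mathrm dv .
$$
The function $\varphi$ is bounded and decreasing, and $0\le J\le1$. We claim that
$$
\mathbb E[W\varphi(B,W)]\le\mathbb E[B\,J(B,W)]. \tag{7}
$$

Fix $i$. Let $B_i$ and $W_i$ be the sums $B$ and $W$ without their $i$-th terms, and let $\mathbb E_v$ denote conditional expectation given $V_i=v$. For $v<K<v'<1/(\alpha w_i)$,
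$$
\begin{aligned}
\mathbb E_v[\varphi(B,W)]&=\mathbb E_v[\varphi(B_i+b(v),W_i+g(v))]\\
&\le\mathbb E_{v'}[\varphi(B_i+b(v),W_i+g(v))]\\
&\le\mathbb E_{v'}[\varphi(B_i+b(v'),W_i+g(v))]
=\mathbb E_{v'}[\varphi(B,W+g(v))].
\end{aligned}
$$
The first inequality is PRDS, because the integrand is an increasing function of $\mathbf U_{-i}$. The second uses $b(v')\le b(v)$, and the last equality uses $g(v')=0$.

Multiply by $\alpha w_i\,g(v)b(v')/m$ and integrate over $v<K$ and $v'>K$. This gives
$$
\mathbb E[g(V_i)\varphi(B,W)]\le\mathbb E\big[b(V_i)\mathbb 1_{\{V_i>K\}}J(B,W)\big].
$$
Summing over $i$ proves (7).

**Step 3: A pointwise inequality.** For $y>0$, Fubini's theorem gives
$$
y\Phi(y)-\frac1m\int_0^Kg(v)\Phi(y+g(v))\,\mathrm dv
=\int_0^\infty\big(y-\psi'(\lambda)\big)e^{\psi(\lambda)-\lambda y}\,\mathrm d\lambda=1. \tag{8}
$$
We claim that, for all $x,y\ge0$,
$$
\mathbb 1_{\{c(1-x)_+\Phi(y)\le1\}}\le x+y\varphi(x,y)-xJ(x,y). \tag{9}
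$$
The right-hand side is nonnegative because $J\le1$. If $x\ge1$, then $\varphi(x,\cdot)=J(x,\cdot)=0$, and the right-hand side equals $x\ge1$.

It remains to consider $x<1$ with $c(1-x)\Phi(y)\le1$. In this case $y>0$, and $\varphi(x,y')=(1-x)\Phi(y')$ for all $y'\ge y$. By (8),
$$
y\varphi(x,y)-xJ(x,y)\ge y\varphi(x,y)-J(x,y)=1-x,
$$
which proves (9).

Evaluate (9) at $(B,W)$ and take expectations. By (7), the probability in (6) is at most $\mathbb E[B]=\alpha$. ∎

## 6 Multiplier and threshold under PRDS

### 6.1 The sharp multiplier

**Theorem 3.** *As $n\to\infty$, each of*
$$
\kappa_n^\perp,\qquad\kappa_n^+,\qquad\sup_{\mathbf w\in\Delta_n}\kappa(M^{\mathbf w})
$$
*equals $\log n-\log\log\log n-\gamma+o(1)$. The same expansion holds for $\kappa(C)$ and $\sup_{\mathbf w\in\Delta_n}\kappa(C^{\mathbf w})$.*

*Proof.* The last statement follows from the first by Proposition 1. The three quantities are listed in increasing order, so we bound the first from below and the third from above.

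Fix $\varepsilon>0$ and put $K=\log n$. Both bounds use the function
$$
h(z)=\int_0^\infty\frac{e^{-x}}{x+z}\,\mathrm dx,\qquad z>0.
$$
It is finite and decreasing. The standard expansion of the exponential integral gives
$$
h(z)=-\log z-\gamma+o(1)\qquad\text{as }z\downarrow0. \tag{10}
$$

**Lower bound.** Let $\mathbf U$ have independent components. Since $\mathbb P(1/U_1-1>y)=1/(1+y)$ for $y\ge0$,
$$
\mathbb E[e^{-z/U_1}]=e^{-z}(1-zh(z))\le e^{-z-zh(z)} .
$$
Take $\lambda=e^\varepsilon\log K$. By (10), $h(\lambda/n)=L_n-\varepsilon+o(1)$. Chernoff's bound then gives
$$
\mathbb P\Big(\frac1{M(\mathbf U)}\le L_n-\varepsilon\Big)
\le\exp\big\{\lambda\big(L_n-\varepsilon-1-h(\lambda/n)\big)\big\}
=K^{-e^\varepsilon+o(1)}=o(1/K).
$$
Thus, with $p_n=1/(L_n-\varepsilon)$,
$$
\pi_n:=\mathbb P(M(\mathbf U)\le p_n)=1-o(1/\log n). \tag{11}
$$
Hence $\kappa_n^\perp\ge\pi_n/p_n=L_n-\varepsilon-o(1)$.

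**Upper bound.** We show that, for all large $n$,
$$
\mathbb P\big((L_n+\varepsilon)M^{\mathbf w}(\mathbf U)\le\alpha\big)\le\alpha
\qquad\text{for all }\mathbf U\in\mathcal P_n,\ \mathbf w\in\Delta_n,\ \alpha>0. \tag{12}
$$
Put $\ell=\log(n/K)$, and apply Theorem 2 with
$$
b(v)=\frac1\ell\Big(\min\Big\{\frac1v,\frac1K\Big\}-\frac1n\Big)_+,\qquad
g(v)=\min\Big\{\Big(\frac1v-\frac1K\Big)_+,\ K\Big\}.
$$
We have $\int b=1$ and $1-1/\ell\le m\le1$. For $0\le y<K$, the set $\{g>y\}$ has length $1/(y+1/K)$. Hence
$$
c=\frac{\log(1+K^2)}m,\qquad
\psi(\lambda)=\frac1m\int_0^K\frac{\lambda e^{-\lambda y}}{y+1/K}\,\mathrm dy\le\frac\lambda m\,h(\lambda/K). \tag{13}
$$

The event in (12) is $\{\sum_i1/V_i\ge L_n+\varepsilon\}$. On this event,
$$
\ell B+W\ge L_n+\varepsilon-1. \tag{14}
$$
Indeed, if $g(V_i)=K$ for some $i$, then $W\ge K\ge L_n+\varepsilon-1$ for large $n$. Otherwise $1/V_i\le1/n+\ell b(V_i)+g(V_i)$ for every $i$, and we sum over at most $n$ indices.

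Define
$$
s=L_n+\varepsilon-1-\ell=\log K-\log\log K-\gamma-1+\varepsilon,\qquad
I=\sup_{\lambda>0}\big(\psi(\lambda)-\lambda s\big).
$$
Suppose that (14) holds and $B<1$, and put $t=\ell(1-B)>0$. Then $W\ge s+t$, and
$$
c(1-B)\Phi(W)\le\frac c\ell\int_0^\infty te^{-\lambda t}\,e^{\psi(\lambda)-\lambda s}\,\mathrm d\lambda\le\frac{ce^I}{\ell}.
$$
So the event in (12) is contained in the event in (6) whenever
$$
ce^I\le\ell. \tag{15}
$$
This condition does not involve $\mathbf U$, $\mathbf w$ or $\alpha$. We now verify it for large $n$.

We have $s\to\infty$ and $(1-m)s\to0$. By (13),
$$
\psi(\lambda)-\lambda s\le\frac\lambda m\big(h(\lambda/K)-ms\big).
$$
By (10), there is $z_0>0$ such that $h(z)\le-\log z-\gamma+\varepsilon/4$ for $z\le z_0$. Take $n$ so large that $ms\ge h(z_0)$ and $ms\ge s-\varepsilon/4$.

If $\lambda/K\ge z_0$, then $\psi(\lambda)-\lambda s\le0$. If $\lambda/K<z_0$, then
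$$
\psi(\lambda)-\lambda s\le\frac\lambda m\Big(1+\log\frac{e^{-\varepsilon/2}\log K}{\lambda}\Big)\le\frac{e^{-\varepsilon/2}\log K}{m},
$$
because $1+\log x\le x$. Since $m\to1$, we obtain
$$
ce^I=O\big(K^{e^{-\varepsilon/2}/m}\log K\big)=o(K).
$$
As $\ell\sim K$, condition (15) holds for large $n$. This proves (12). Since $\varepsilon$ was arbitrary, the theorem follows. ∎

Under arbitrary dependence, every valid symmetric increasing merging function is at least as large as the Simes function (Vovk et al., 2022). Under PRDS this fails even for the corrected harmonic mean. At $u_k=k\alpha/n$ we have $S(\mathbf u)=\alpha$, whereas $\kappa_n^+M(\mathbf u)=\alpha\kappa_n^+/H_n<\alpha$ for large $n$.

### 6.2 Thresholds at a given level

A multiplier protects all levels at once. Under independence, a much less severe correction suffices when only one level matters. The exact threshold $t_n^\perp(\alpha)$ of $M$ satisfies $t_n^\perp(\alpha)\sim1/\log n$ for every fixed $\alpha\in(0,1)$ (Wilson, 2019; Chen et al., 2024, Proposition 6). No such saving is possible under PRDS. Let
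$$
t_n^+(\alpha)=\sup\{p>0:\ \mathbb P(M(\mathbf U)\le p)\le\alpha\text{ for all }\mathbf U\in\mathcal P_n\}.
$$

**Corollary 2.** *As $n\to\infty$, the following hold.*

*(i) We have $\alpha/t_n^+(\alpha)=L_n+o(1)$, uniformly in $\alpha\in(0,1-1/\log n]$.*

*(ii) For each fixed $\alpha\in(0,1)$,*
$$
\sup_{\mathbf U\in\mathcal P_n}\mathbb P\big(M(\mathbf U)\le t_n^\perp(\alpha)\big)\to1
\qquad\text{and}\qquad
\sup_{\mathbf U\in\mathcal P_n}\mathbb P\big(C(\mathbf U)\le\alpha\big)\to1 .
$$

*Proof.* Fix $\varepsilon>0$, let $\mathbf U$ be independent, and take $p_n$ and $\pi_n$ from (11). By (2),
$$
\mathbb P(M(\mathbf U^\beta)\le\beta p_n)\ge\beta\pi_n,\qquad\beta\in(0,1]. \tag{16}
$$

(i) For large $n$, every $\alpha$ in the stated range is smaller than $\pi_n$. Letting $\beta\downarrow\alpha/\pi_n$ in (16) gives $t_n^+(\alpha)\le\alpha p_n/\pi_n$. Hence
$$
L_n-\varepsilon-o(1)=\frac{\pi_n}{p_n}\le\frac{\alpha}{t_n^+(\alpha)}\le\kappa_n^+,
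$$
and Theorem 3 applies.

(ii) For the first limit, use (16) with $\beta=\min\{1,t_n^\perp(\alpha)/p_n\}$, which tends to 1. For the second, fix $\beta<1$. The variables $\cot(\pi\beta U_i)$ are iid, are bounded below, and have infinite mean. By the law of large numbers, $C(\beta\mathbf U)\to0$ in probability. Thus $\liminf_n\mathbb P(C(\mathbf U^\beta)\le\alpha)\ge\beta$, and we let $\beta\uparrow1$. ∎

Part (i) holds down to arbitrarily small levels. So the asymptotic validity of the harmonic mean for a fixed copula (Gui et al., 2025) is not uniform over $\mathcal P_n$ when $n$ is large.

**Remark 2.** In terms of risk aggregation, let $X_1,\dots,X_n$ be losses with $\mathbb P(X_i>x)=1/x$ for $x\ge1$. Their average has Value-at-Risk $1/\alpha$ at level $1-\alpha$ if they are comonotonic. For fixed $\alpha$, it has Value-at-Risk $(1+o(1))\log n$ if they are independent. By Corollary 2, the worst case under PRDS is $(L_n+o(1))/\alpha$, which to first order is the product of these two values.

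### 6.3 Independence is not exactly least favourable

The error term in $\kappa_n^+=\kappa_n^\perp+o(1)$ cannot be removed.

**Proposition 3.** *If $\kappa_n^\perp>2$, then $\kappa_n^+>\kappa_n^\perp$. In particular, this holds for all large $n$.*

*Proof.* Write $\kappa=\kappa_n^\perp$, and let $|\cdot|$ denote Lebesgue measure. Since $\kappa\le H_n$, we have $n\ge3$. The ratio $|\{M\le p\}|/p$ is continuous on $(0,1]$. It tends to 1 as $p\downarrow0$, because the Pareto law is subexponential (Embrechts et al., 1997). So there is $p$ such that $D=\{M\le p\}\subseteq(0,1]^n$ satisfies $|D|=\kappa p\le1$.

**Step 1: Trimming $D$.** Choose $\eta\in(0,1)$ with $\kappa>1+1/(1-\eta)$. Put
$$
E=(1-\eta,1]^{n-1},\qquad G=\{\mathbf u\in D:\ \mathbf u_{-i}\notin E\text{ for all }i\in[n]\}.
$$
The set $G$ is symmetric and decreasing. If $\mathbf u\in D$ and $\mathbf u_{-i}\in E$, then
$$
nu_i\le\frac{p}{1-p/(1-\eta)}<\kappa p,
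$$
where the last step uses $\kappa p\le1$ and the choice of $\eta$. Therefore $|D\setminus G|<\kappa p|E|$, and
$$
r:=\frac{|G|}{1-|E|}>\kappa p. \tag{17}
$$

Let $G_u=\{\mathbf y:(u,\mathbf y)\in G\}$ and $\sigma(u)=|G_u|/(1-|E|)$. The sections $G_u$ shrink as $u$ increases, and they avoid $E$. So $\sigma$ is decreasing, $\sigma\le1$, and $\int_0^1\sigma=r$. Since $n\ge3$, the section $G_1$ contains a cube $(0,\delta]^{n-1}$ with $\delta>0$.

**Step 2: A PRDS model.** For small $\beta>0$, define $\mathbf U$ as the following mixture.

- With probability $\beta r$, the vector is uniform on $\beta G$.
- For each $j\in[n]$, with probability $\beta(1-r)$, the variable $U_j/\beta$ has density proportional to $1-\sigma$, and the other components are independently uniform on $(\beta,1)$.
- With the remaining probability, all components are independently uniform on $(\beta,1)$.

Each $U_i$ is standard uniform. Let $R$ be the uniform law on $(\beta,1)^{n-1}$. Given $U_i=\beta u$ with $u\le1$, the vector $\mathbf U_{-i}/\beta$ has constant density $1/(1-|E|)$ on $G_u$, and with the remaining probability $\mathbf U_{-i}$ has law $R$. As $u$ increases, mass moves from $(0,\beta]^{n-1}$ to $R$. So these conditional laws increase.

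Given $U_i=z>\beta$, the conditional law does not depend on $z$. It equals $R$ apart from a mass of at most $n\beta/(1-\beta)$, which comes from the second case above. After normalization, that part dominates the uniform law on $(0,\beta\delta]^{n-1}$, because $1-\sigma$ is increasing.

The conditional law given $U_i=\beta$ contains this uniform law with weight at least $\delta^{n-1}$, and each of its parts is dominated by $R$. It is therefore dominated by the law given $U_i=z$ as soon as $n\beta/(1-\beta)\le\delta^{n-1}$. Hence $\mathbf U\in\mathcal P_n$ for small $\beta$.

Finally, $\mathbb P(M(\mathbf U)\le\beta p)\ge\beta r$. By (17), $\kappa_n^+\ge r/p>\kappa$. ∎

## 7 Conclusion

Weighted harmonic means give both a necessary and a sufficient condition for validity under PRDS. A monotone test of level $\alpha$ must reject only inside some region $\{M^{\mathbf w}\le\alpha\}$ (Theorem 1). Conversely, rejecting on $\{(L_n+o(1))M^{\mathbf w}\le\alpha\}$ is valid, for a suitable error term that does not depend on $\mathbf w$ or $\alpha$ (Theorem 3). The first fact shows that dropping the PRDS assumption inflates the guaranteed error rate of a monotone test by at most a factor $(1+o(1))\log n$. The second shows that the symmetric harmonic mean needs asymptotically no larger multiplier under PRDS than under independence.

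Chen et al. (2024) recommended the Simes method or the Cauchy combination in place of the harmonic mean. If PRDS is all that is known, our results support only the first choice. The Simes function is the smallest valid merging function that is symmetric, increasing and replication invariant (Proposition 2). The Cauchy combination needs the full multiplier of the harmonic mean (Proposition 1). Smaller corrections may of course suffice within a parametric family.

Two questions are left open. One is the exact value of $\kappa_n^+$, which by Proposition 3 differs from $\kappa_n^\perp$ for large $n$. The other is the best constant in Corollary 1, which lies between $H_n$ and $A_n$.

## References

Barbour, A. D., Chen, L. H. Y. and Loh, W.-L. (1992). Compound Poisson approximation for nonnegative random variables via Stein's method. *Annals of Probability*, 20, 1843–1866.

Barbour, A. D., Holst, L. and Janson, S. (1992). *Poisson Approximation*. Oxford University Press.

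Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. *Annals of Statistics*, 29, 1165–1188.

Chakraborty, P., Guo, F. R., Shedden, K. and Stoev, S. (2025). On the universal calibration of heavy-tailed combination tests. arXiv:2509.12066.

Chen, Y., Liu, P., Tan, K. S. and Wang, R. (2023). Trade-off between validity and efficiency of merging p-values under arbitrary dependence. *Statistica Sinica*, 33, 851–872.

Chen, Y., Wang, R., Wang, Y. and Zhu, W. (2024). Sub-uniformity of harmonic mean p-values. arXiv:2405.01368.

Embrechts, P., Klüppelberg, C. and Mikosch, T. (1997). *Modelling Extremal Events for Insurance and Finance*. Springer.

Embrechts, P. and Puccetti, G. (2006). Bounds for functions of dependent risks. *Finance and Stochastics*, 10, 341–352.

Goeman, J. J., Rosenblatt, J. D. and Nichols, T. E. (2019). The harmonic mean p-value: Strong versus weak control, and the assumption of independence. *Proceedings of the National Academy of Sciences*, 116, 23382–23383.

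Gui, L., Mao, T., Wang, J. and Wang, R. (2025). Validity and power of heavy-tailed combination tests under asymptotic dependence. arXiv:2508.05818.

Hommel, G. (1983). Tests of the overall hypothesis for arbitrary dependence structures. *Biometrical Journal*, 25, 423–430.

Liu, Y. and Xie, J. (2020). Cauchy combination test: A powerful test with analytic p-value calculation under arbitrary dependency structures. *Journal of the American Statistical Association*, 115, 393–402.

Ota, H. (2026). Fixed-level calibration of the Cauchy combination test. arXiv:2603.22668.

Samuel-Cahn, E. (1996). Is the Simes improved Bonferroni procedure conservative? *Biometrika*, 83, 928–933.

Sarkar, S. K. (1998). Some probability inequalities for ordered MTP₂ random variables: A proof of the Simes conjecture. *Annals of Statistics*, 26, 494–504.

Simes, R. J. (1986). An improved Bonferroni procedure for multiple tests of significance. *Biometrika*, 73, 751–754.

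Tavyrikov, Y., Goeman, J. J. and de Heide, R. (2026). E-processes in a common filtration: A dependence structure for merging p-values. arXiv:2612.26661.

Vovk, V., Wang, B. and Wang, R. (2022). Admissible ways of merging p-values under arbitrary dependence. *Annals of Statistics*, 50, 351–375.

Vovk, V. and Wang, R. (2020). Combining p-values via averaging. *Biometrika*, 107, 791–808.

Wang, R., Peng, L. and Yang, J. (2013). Bounds for the sum of dependent risks and worst Value-at-Risk with monotone marginal densities. *Finance and Stochastics*, 17, 395–417.

Wilson, D. J. (2019). The harmonic mean p-value for combining dependent tests. *Proceedings of the National Academy of Sciences*, 116, 1195–1200.
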